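\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Strong mixing from weak convergence rates\\ of Markov transition kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

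\begin{document}
\maketitle

\begin{abstract}
A Markov process can converge weakly at a known rate while its transition kernels stay singular to the invariant measure. By itself, a subgeometric rate of this kind controls only regular functions. We prove that it controls all bounded measurable functions if the process and its time reversal both converge weakly and satisfy a smoothing estimate on one open set. The process is then strongly mixing, and every subexponential rate, from logarithmic to stretched exponential, carries over without loss. No small set, drift function or integrable prefactor is assumed, and the threshold in the smoothing condition is sharp. In particular, every reversible chain covered by the subgeometric weak Harris theorem satisfies chi-squared convergence bounds and, at sufficiently fast rates, central limit theorems with no regularity imposed on the initial density or the observable.
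\end{abstract}

\section{Introduction}

The classical convergence theory of Markov processes rests on small sets \cite{MT}, and many processes on high or infinite dimensional spaces have no useful ones. Weak Harris theorems replace them by a local contraction and give geometric \cite{HMS} or subgeometric \cite{Butkovsky, DFM} rates in a Wasserstein distance. The price is that the conclusion concerns Lipschitz functions. It says nothing about the probability of a general event, a quantile, or an initial distribution with a rough density. For reversible chains with a geometric rate, Hairer, Stuart and Vollmer \cite[Proposition 2.8]{HSV}, following R\"ockner and Wang \cite{RW}, showed that nothing is lost, because the weak rate implies an $L_2$ spectral gap. Their argument removes the Lipschitz constant by taking $t$-th roots as $t \to \infty$, and it gives nothing for slower rates. Brown \cite{Brown} recently took up the subgeometric case. He obtained variance bounds and central limit theorems for Lipschitz functions, and chi-squared bounds for reversible processes started from Lipschitz densities.

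This article determines a condition under which the Lipschitz restriction can be removed. Suppose that a process and its time reversal converge weakly at a subexponential rate $R(t)$. Suppose also that on some open set $U$ they multiply Lipschitz constants by at most $\delta_t$ and $\delta_t^*$, up to an arbitrary multiple of the supremum norm. We prove that if
\[
\liminf_{t \to \infty} \delta_t \delta_t^* < \Pi(U)^2,
\]
where $\Pi$ is the invariant measure, then the strong mixing coefficients are $O(R(t))$. Examples show that the conclusion can fail completely when equality holds. They also show that the theorem of \cite{HSV} has no unconditional extension to any subgeometric rate, and that smoothing in one direction of time is not enough.

Earlier routes to strong subgeometric bounds assume a minorization or a functional inequality. A drift condition and a local Poincar\'e inequality give a weak Poincar\'e inequality \cite{BCG, ALPW1}, which in turn gives $L_2$ rates \cite{RW, ALPW2}. Madras and Sezer \cite{MS} convert Wasserstein bounds to total variation bounds when the kernel is regular in total variation. Here the kernels may be mutually singular, and both the local Poincar\'e inequality and the recurrence are conclusions.

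The proof builds on several known ideas. Passing spectral bounds from a smaller Banach space to $L_2$ goes back to Lax \cite{Lax}, and Wu \cite{Wu} studies such comparisons for Markov operators. Kulik \cite{Kulik} combines hypotheses on a process and its time reversal in the geometric total variation setting. Recovering return times from a convergence rate is in the spirit of Kendall \cite{Kendall}. The last step is an operator renewal argument as in Sarig \cite{Sarig} and Gou\"ezel \cite{Gouezel}, see also \cite{MelT}. We carry it out in $L_2$, where the norms of the return operators need not be summable. For this we use the principle that algebras defined by a rate of approximation are closed under inversion \cite{GK}.

The main application is to the subgeometric weak Harris theorem of Butkovsky \cite{Butkovsky} and Durmus, Fort and Moulines \cite{DFM}. For reversible chains its hypotheses already imply our smoothing condition, so its Wasserstein rates are strong mixing rates. This covers the preconditioned Crank--Nicolson (pCN) algorithm with a H\"older potential. The results also apply to processes that are reversible up to a momentum flip and satisfy the gradient estimate of Hairer and Mattingly \cite{HM}.

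Section~\ref{section:prelim} fixes notation. Section~\ref{section:main} proves the main theorem, its sharpness, a version with explicit constants, and a central limit theorem. Section~\ref{section:applications} contains the applications, and Section~\ref{section:final} discusses limitations.

\section{Preliminary background on Markov processes and rates}
\label{section:prelim}

Throughout, $(\X, d)$ is a complete separable metric space, and sets and functions are Borel. Time runs over $T = \Z_+$ or $T = [0,\infty)$. Fix a semigroup $(\P_t)_{t \in T}$ of Markov kernels with an invariant probability measure $\Pi$, and let $S$ be the support of $\Pi$. A subset of $S$ is called open if it is relatively open, so nonempty open subsets of $S$ have positive measure. We write $\Pi f = \int f d\Pi$ and $\ip{f,g} = \int fg \, d\Pi$, without complex conjugation. The norm of $L_p(\Pi)$ is $\norm{\cdot}_p$.

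A time reversal is a semigroup of Markov kernels $(\P_t^*)_{t \in T}$ such that $\ip{g, \P_t f} = \ip{\P_t^* g, f}$ for bounded $f, g$. We fix one, and a star marks any object defined from it. The process is reversible if we can take $\P_t^* = \P_t$. If $\nu \ll \Pi$, then $\nu\P_t$ has density $\P_t^*(d\nu/d\Pi)$, so
\[
\chi^2(\nu\P_t \mid \Pi) = \norm{\P_t^*\left(\frac{d\nu}{d\Pi}\right) - 1}_2^2 .
\]

Let $\Lip_U(f)$ be the Lipschitz constant of $f$ on a set $U$, and let $\Lip(f) = \Lip_{\X}(f)$. Weak convergence is measured by
\[
\norm{\nu - \Pi}_{BL} = \sup\left\{ |\nu f - \Pi f| : \Lip(f) + \norm{f}_\infty \le 1 \right\}.
\]
Strong convergence is measured by
\[
\alpha(t) = \sup_{\norm{f}_\infty \le 1} \norm{\P_t f - \Pi f}_1
= \sup_{\norm{f}_\infty, \norm{g}_\infty \le 1} \left| \ip{g, \P_t f} - \Pi f \, \Pi g \right|,
\]
where $f$ and $g$ are real and only measurable. This function is nonincreasing and is the same for the time reversal. By the Markov property, it is within a constant factor of Rosenblatt's strong mixing coefficient of the stationary process.

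A rate is a nonincreasing function $R : T \to (0,1]$ tending to $0$. Given a rate, let $Z, Z_1, Z_2, \ldots$ be independent positive integer valued variables with $\Prob(Z > n) = R(n)$ for integers $n \ge 1$. They are always taken independent of everything else. Put $\Sigma_k = Z_1 + \cdots + Z_k$ and
\[
R_\rho(t) = \sum_{k \ge 1} \rho^k \, \Prob(\Sigma_k > t), \qquad \rho \in (0,1).
\]
Then $R_\rho(t) \to 0$ and $R_\rho(t-1) \le R_\rho(t)/\rho$. If $R$ decays geometrically, so does $R_\rho$.

We call $R$ subexponential if $\Prob(\Sigma_2 > n)/\Prob(Z > n) \to 2$. In that case $R(n+1)/R(n) \to 1$, and Kesten's bound gives $\Prob(\Sigma_k > n) \le C_\e (1+\e)^k \Prob(Z > n)$ for every $\e > 0$ \cite[Chapter 3]{FKZ}. Hence
\begin{equation}
\label{eq:kesten}
R_\rho(t) \le C_\rho R(t) \qquad \text{for all } t \in T \text{ and } \rho \in (0,1).
\end{equation}
For $\kappa > 0$, the rates $(1 + \log(1+t))^{-\kappa}$, $(1+t)^{-\kappa}$, $\exp(-\kappa \log^b(1+t))$ with $b > 1$, and $\exp(-\kappa t^b)$ with $0 < b < 1$ are all subexponential.

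\section{Strong convergence implications of weak rates}
\label{section:main}

The first assumption is the one made in \cite{Brown}, imposed in both directions of time.

\begin{assumption}
\label{assumption:weak}
There are a rate $R$ and a function $M : \X \to [1,\infty)$ such that for all $x \in \X$ and $t \in T$,
\[
\norm{\P_t(x,\cdot) - \Pi}_{BL} \vee \norm{\P_t^*(x,\cdot) - \Pi}_{BL} \le M(x) R(t).
\]
\end{assumption}

The function $M$ need not be integrable or locally bounded. The second assumption involves only starting points in one open set.

\begin{assumption}
\label{assumption:smoothing}
There are a nonempty open set $U \subset S$, a metric $d_0$ inducing the topology of $\X$, and finite constants $\delta_t, \delta_t^*, L_t \ge 0$ for integers $t \ge 1$, such that every bounded $d_0$-Lipschitz function $f$ satisfies
\begin{equation}
\label{eq:smoothing}
\Lip_U(\P_t f) \le \delta_t \Lip(f) + L_t \norm{f}_\infty,
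\qquad
\Lip_U(\P_t^* f) \le \delta_t^* \Lip(f) + L_t \norm{f}_\infty ,
\end{equation}
with Lipschitz constants taken in $d_0$, and
\begin{equation}
\label{eq:threshold}
\liminf_{t \to \infty} \delta_t \delta_t^* < \Pi(U)^2 .
\end{equation}
\end{assumption}

The constants $L_t$ may grow arbitrarily fast. The case $\delta_t = 0$ is a local strong Feller estimate, and the case $L_t = 0$ is a local Wasserstein bound. In applications $\delta_t$ and $\delta_t^*$ usually tend to zero, and then $U$ may be as small as we like.

\begin{theorem}
\label{theorem:main}
Under Assumptions~\ref{assumption:weak} and~\ref{assumption:smoothing}, there are $C < \infty$ and $\rho \in (0,1)$ such that $\alpha(t) \le C R_\rho(t)$ for all $t \in T$. In particular:
\begin{enumerate}
\item If $R$ is subexponential, there is $C < \infty$ such that for all $t \in T$ and all bounded measurable $f$,
\[
\norm{\P_t f - \Pi f}_1 \le C R(t) \norm{f}_\infty .
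\]
\item If $R$ decays geometrically, then so does $\alpha$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{theorem:main} through three propositions. The first produces a local Poincar\'e inequality, which will take the place of a small set.

\begin{proposition}
\label{proposition:poincare}
Under Assumptions~\ref{assumption:weak} and~\ref{assumption:smoothing}, there are a nonempty open set $B \subset U$, an integer $m \ge 1$ and $C_0 < \infty$ such that for all $g \in L_2(\Pi)$,
\begin{equation}
\label{eq:poincare}
\inf_c \int_B |g - c|^2 d\Pi \le C_0 \left( \norm{g}_2^2 - \norm{\P_m g}_2^2 \right).
\end{equation}
\end{proposition}

\begin{proof}
By Assumption~\ref{assumption:weak}, dominated convergence and the density of bounded Lipschitz functions,
\begin{equation}
\label{eq:mixing}
\ip{g, \P_t f} \to \Pi f \, \Pi g \qquad \text{for all } f, g \in L_2(\Pi).
\end{equation}
By \eqref{eq:threshold} there is a compact $K \subset U$ with $\Pi(K)^2 > \liminf \delta_t\delta_t^*$. We can therefore fix $m$ with
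\begin{equation}
\label{eq:choice}
\delta_m \delta_m^* < \left( \frac{\ip{1_K, \P_m 1_K}}{\Pi(K)} \right)^2 .
\end{equation}

From now on distances are taken in $d_0$. Let $\LL$ be the Banach space of bounded Lipschitz functions on $S$, with $\norm{f}_\LL = \Lip_S(f) + \sup_S |f|$. Each such function extends to $\X$ with the same Lipschitz constant and supremum, so \eqref{eq:smoothing} applies to it. The space $\LL$ embeds injectively and densely in $L_2(\Pi)$. The embedding is compact, by the tightness of $\Pi$ and the Arzel\`a--Ascoli theorem.

\emph{Step 1: a cutoff.} Let $\e > 0$. Choose $\eta \in (0,\e]$ so that $U$ contains every point of $S$ within distance $\eta$ of $K$. Put
\[
\eta' = \eta e^{-1/\e}, \qquad r(x) = d_0(x,K) \vee \eta', \qquad w(x) = \left( \e \log \frac{\eta}{r(x)} \right)_+ .
\]
Then $0 \le w \le 1$, $w = 1$ on $K$ and $w = 0$ on $S \setminus U$. Since $K$ is a compact subset of $S$, the balls of radius $\eta'$ centered in $K$ have measure at least some $\kappa > 0$.

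Let $g$ be bounded and Lipschitz on $U$, and let $x \in S$ satisfy $w(x) > 0$. Comparing $g(x)$ with the average of $g$ on such a ball, centered at a nearest point of $K$, gives
\[
|g(x)| \le 2 r(x) \Lip_U(g) + \kappa^{-1} \norm{g}_2 .
\]
If $y \in S$ and $r(y) \ge r(x)$, then $0 \le w(x) - w(y) \le \e \, d_0(x,y)/r(x)$, and
\[
|w(x)g(x) - w(y)g(y)| \le w(y) |g(x) - g(y)| + |g(x)| \, (w(x) - w(y)).
\]
The first term vanishes unless $y \in U$. Thus, with constants $C$ that depend on $\e$ but not on $g$,
\begin{equation}
\label{eq:cutoff}
\Lip_S(wg) \le (1 + 2\e) \Lip_U(g) + C \norm{g}_2,
\qquad
\sup_S |wg| \le 2\e \Lip_U(g) + C \norm{g}_2 .
\end{equation}

\emph{Step 2: an isolated eigenvalue.} Let $Gf = w \P_m(wf)$. Its adjoint is $G^* f = w\P_m^*(wf)$. Applying \eqref{eq:cutoff}, then \eqref{eq:smoothing}, then \eqref{eq:cutoff} again, we get
\[
\norm{Gf}_\LL \le (1 + 4\e) \left[ (1 + 2\e)\delta_m + 2\e L_m \right] \norm{f}_\LL + C \norm{f}_2 .
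\]
The same holds for $G^*$ with $\delta_m^*$. Hence $A = G^*G$ satisfies $\norm{Af}_\LL \le a \norm{f}_\LL + C\norm{f}_2$, where $a \to \delta_m\delta_m^*$ as $\e \to 0$.

Let $\lambda \le 1$ be the norm of $A$ on $L_2(\Pi)$. Since $\ip{1_K, G1_K} = \ip{1_K, \P_m 1_K}$, the number $\lambda$ is at least the right side of \eqref{eq:choice}, for every $\e$. Fix $\e$ so that $a < \lambda$, and fix $a' \in (a,\lambda)$. Iteration gives
\[
\norm{A^n f}_\LL \le a^n \norm{f}_\LL + \frac{C}{1-a} \norm{f}_2 .
\]
Hennion's theorem \cite{Hennion} states that such an inequality, with a compact embedding, bounds the essential spectral radius of $A$ on $\LL$ by $a$. So $\LL = \LL_1 \oplus \LL_2$, where both summands are closed and invariant, $\LL_1$ is finite dimensional, and $A$ has spectral radius less than $a'$ on $\LL_2$.

On $L_2(\Pi)$ the operator $A$ is self-adjoint and nonnegative. Its spectral projection for $(a', \lambda]$ maps $\LL_1$ into itself. It annihilates each $f \in \LL_2$, since $\norm{A^n f}_2 = O((a')^n)$. By density, its range lies in $\LL_1$. Therefore $\lambda$ is an isolated eigenvalue, its real eigenspace $E$ is a finite dimensional subspace of $\LL$, and for some $\gamma > 0$ and all real $f \in L_2(\Pi)$,
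\begin{equation}
\label{eq:gap}
\lambda \norm{f}_2^2 - \ip{f, Af} \ge \gamma \dist(f,E)^2 .
\end{equation}

\emph{Step 3: the set $B$.} Since $A$ preserves positivity, $\ip{|e|, A|e|} \ge \ip{e, Ae}$. So $e \in E$ implies $|e| \in E$. Let $e_1, \ldots, e_k$ be a basis of $E$ and let $h = \sum_i |e_i| \in E$. The function $h = \lambda^{-1}Ah$ vanishes on $S \setminus U$.

For each real $s$ we have $(e_i - sh)_+ \in E$. If $e_i/h$ took values $s_0 < \cdots < s_{k+1}$ on $\{h > 0\}$, then the functions $(e_i - s_j h)_+$ with $0 \le j \le k$ would be $k+1$ linearly independent elements of $E$. So each continuous function $e_i/h$ takes finitely many values. Hence there is a nonempty open $B \subset U$ on which $h \ge h_0 > 0$ and on which every element of $E$ is a multiple of $h$.

\emph{Step 4: the inequality.} Consider the symmetric measure
\[
\Gamma(dx,dy) = w(x) w(y) \int w(u)^2 \, \P_m(u,dx) \P_m(u,dy) \, \Pi(du).
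\]
It satisfies $\int f_1(x) f_2(y) \Gamma(dx,dy) = \ip{f_1, Af_2}$. For bounded real $g$, by \eqref{eq:gap} and $Ah = \lambda h$,
\begin{align*}
\gamma h_0^2 \inf_c \int_B (g-c)^2 d\Pi
&\le \lambda \norm{hg}_2^2 - \ip{hg, A(hg)}
= \frac12 \int (g(x) - g(y))^2 h(x) h(y) \, \Gamma(dx,dy) \\
&\le \norm{h}_\infty^2 \int \left( \P_m (g^2) - (\P_m g)^2 \right) d\Pi .
\end{align*}
This is \eqref{eq:poincare}. It extends to $L_2(\Pi)$ by density, and to complex $g$ by adding real and imaginary parts.
\end{proof}

The second proposition replaces the drift condition. Until the end of the proof of Theorem~\ref{theorem:main}, $(X_t)_{t \in \Z_+}$ is the chain with kernel $\P_1$. For a set $B$, put $\tau = \min\{t \ge 1 : X_t \in B\}$.

\begin{proposition}
\label{proposition:return}
Under Assumptions~\ref{assumption:weak} and~\ref{assumption:smoothing}, every nonempty open subset of $U$ contains a nonempty open set $B$ with the following property. There is $\rho \in (0,1)$ such that for all $n \ge 0$ and $\Pi$-almost every $x \in B$,
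\begin{equation}
\label{eq:return}
\Prob_x(\tau > n) \le R_\rho(n), \qquad \Prob_\Pi(\tau > n) \le R_\rho(n),
\end{equation}
and the same bounds hold for the reversed chain.
\end{proposition}

\begin{proof}
By \eqref{eq:smoothing}, the kernels $\P_t(x,\cdot)$ and $\P_t^*(x,\cdot)$ are weakly continuous in $x \in U$ for $t \in \Z_+$. Their $BL$ distances to $\Pi$ are therefore lower semicontinuous there. So for each $k$, the points at which both distances are at most $kR(t)$ for all $t \in \Z_+$ form a closed subset of $U$. These sets cover $U$. By the Baire category theorem, the given open set contains a nonempty open $B$ on which both distances are at most $M_0 R(t)$, for a constant $M_0 \ge 1$.

Let $w = \frac12 (1 \wedge d(\cdot, S \setminus B))$, with $d(\cdot,\emptyset) = \infty$. Then $\Lip(w) + \norm{w}_\infty \le 1$ in the metric $d$, and $\Pi w > 0$. Start the chain from $\Pi$, or from a point of $B$ from which it almost surely stays in $S$. Almost every point of $B$ has this property. For $n \ge 1$ we have $w(X_n) = 0$ on $\{\tau > n\}$, so the strong Markov property gives
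\[
\E\, w(X_n) - \Pi w = - \Pi w \, \Prob(\tau > n) + \E\left[ \P_{n-\tau} w(X_\tau) - \Pi w ; \ \tau \le n \right].
\]
Since $X_\tau \in B$, it follows that
\[
\Pi w \, \Prob(\tau > n) \le M_0 \Prob(Z > n) + M_0 \Prob(\tau \le n < \tau + Z).
\]
Add $M_0 \Prob(\tau > n)$ to both sides. With $\rho = M_0/(M_0 + \Pi w)$, we obtain
\[
\Prob(\tau > n) \le \rho \, \Prob(Z > n) + \rho \, \Prob(\tau + Z > n).
\]
This also holds for $n \le 0$, because $\rho \ge 1/2$. Replacing $n$ by $n - \Sigma_k$ and averaging gives
\[
\Prob(\tau + \Sigma_k > n) \le \rho \, \Prob(\Sigma_{k+1} > n) + \rho \, \Prob(\tau + \Sigma_{k+1} > n).
\]
Iterating in $k$ proves \eqref{eq:return}. The same argument applies to the reversed chain.
\end{proof}

The third proposition tracks rates through products and inverses of generating functions. Call a sequence \emph{admissible} if it is $O(R_\rho(n))$ for some $\rho \in (0,1)$. Let $u(z) = \sum_{t \ge 0} u_t z^t$ be a power series converging for $|z| < 1$, with coefficients in a Banach space. Let $N_p(u)$ be the $\ell_p$ norm of the sequence $(\norm{u_t})$, and for $s \ge 0$ let
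\[
H_s(u) = \sup_{|z| < 1} |1-z|^s \norm{u(z)} .
\]
We have $H_0 \le N_1$. For any bilinear product with $\norm{xy} \le \norm{x}\norm{y}$,
\begin{equation}
\label{eq:products}
\begin{aligned}
N_1(uv) &\le N_1(u) N_1(v), &\qquad N_\infty(uv) &\le N_2(u) N_2(v), \\
H_{s+s'}(uv) &\le H_s(u) H_{s'}(v), &\qquad N_2(uv) &\le H_0(u) N_2(v).
\end{aligned}
\end{equation}
The last inequality is for Hilbert space valued $v$ and $uv$, and follows from Parseval's identity. If $N$ is one of these norms, we say that $u$ is \emph{$N$-admissible} if $N(u) < \infty$ and the $N$-distance from $u$ to the polynomials of degree at most $n$ is an admissible sequence.

\begin{proposition}
\label{proposition:algebra}
The following hold.
\begin{enumerate}
\item In each inequality of \eqref{eq:products}, if $u$ and $v$ are admissible for the norms on the right, then $uv$ is admissible for the norm on the left. The bounds for $uv$ depend only on those for $u$ and $v$.
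\item Let $N$ be $N_1$ or $H_0$, and let $u$ be $N$-admissible with values in a unital Banach algebra. If $u^{-1}$ exists and is an $N$-limit of polynomials, then $u^{-1}$ is $N$-admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
We first consider measures on $\Z_+$. Let $\mu$ be a probability measure with admissible tail. Then $\mu(n,\infty) \le C \, \Prob(\Sigma_J > n)$ for a geometric variable $J$. Take an integer $j \ge 2C$ and an integer $n_0$ with $j\,\Prob(\Sigma_J > n_0) \le 1$. Let $J'$ be $n_0$ plus the sum of $j$ independent copies of $J$. Then $\Sigma_{J'} \ge n_0$, and for $n \ge n_0$,
\[
\Prob(\Sigma_{J'} > n) \ge 1 - \left( 1 - \Prob(\Sigma_J > n) \right)^j \ge \frac{j}{2} \, \Prob(\Sigma_J > n) \ge \mu(n,\infty).
\]
So $\mu$ is stochastically dominated by $\Sigma_{J'}$, where $J'$ has an exponential moment. Conversely, any such $\Sigma_{J'}$ has an admissible tail. Having an exponential moment is preserved by independent sums and by sums of a geometric number of independent copies. After normalizing masses, we conclude that if $\mu$ and $\mu'$ are finite measures with admissible tails, then so is $\mu * \mu'$. If also $\mu(\Z_+) < 1$, then so is $\sum_{k \ge 0} \mu^{*k}$.

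Say that a finite measure $\mu$ \emph{dominates} $u$ if $u = \sum_n u^{(n)}$, where $u^{(n)}$ is a polynomial of degree at most $n$ with $N(u^{(n)}) \le \mu\{n\}$. If $\mu$ has an admissible tail, then $u$ is $N$-admissible.

For the converse, let $u$ be $N$-admissible and let $\gamma > 0$ satisfy $N(u) \le \gamma$. Choose polynomials $U_n$ of degree at most $n$ with $N(u - U_n) \le \e_n = \gamma \wedge C R_\rho(n)$, and put $U_{-1} = 0$ and $\e_{-1} = \gamma$. Let $n_0 = -1$, and let $n_{j+1}$ be the first $n$ with $\e_n \le \e_{n_j}/2$. Then $u = \sum_j (U_{n_{j+1}} - U_{n_j})$. So $u$ is dominated by the measure $\mu$ that puts mass $2\e_{n_j}$ at each $n_{j+1}$. Its total mass is at most $4\gamma$. For $n_j \le n < n_{j+1}$ its tail satisfies $\mu(n,\infty) \le 4\e_{n_j} \le 8\e_n$.

If $\mu$ dominates $u$ and $\mu'$ dominates $v$, then $\mu * \mu'$ dominates $uv$. This proves the first claim. For the second, choose a polynomial $Q$ so close to $u^{-1}$ that $v = 1 - Qu$ has $N(v) \le 1/8$. By the first claim $v$ is $N$-admissible. So it is dominated by a measure $\mu$ with admissible tail and mass at most $1/2$. Then $\sum_k \mu^{*k}$ dominates $\sum_k v^k$, and $u^{-1} = (\sum_k v^k) Q$.
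\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Since $\alpha$ is nonincreasing and $R_\rho(t) = R_\rho(\lfloor t \rfloor)$, it suffices to treat integer times. Inequality \eqref{eq:poincare} passes to subsets of $B$. We may therefore fix one nonempty open set $B$ satisfying both \eqref{eq:poincare} and Proposition~\ref{proposition:return}. Identify $L_2(B)$ with the complex functions in $L_2(\Pi)$ that vanish outside $B$, and let $L_2^0(B)$ be the subspace of functions with integral zero.

\emph{Step 1: the return series.} For $|z| < 1$, $x \in B$, $f \in L_2(\Pi)$ and $h \in L_2(B)$, define
\[
b_f(z)(x) = \E_x \sum_{0 \le t < \tau} z^t f(X_t),
\qquad
\beta_f(z) = \int_B b_f(z) \, d\Pi,
\qquad
\K(z) h(x) = \E_x\left[ z^\tau h(X_\tau) \right].
\]
Reversing a stationary excursion from $B$ gives, for each $t \ge 1$,
\begin{equation}
\label{eq:reversal}
\int_B h_1(x) \, \E_x[h_2(X_t); \tau = t] \, \Pi(dx) = \int_B h_2(x) \, \E_x^*[h_1(X_t); \tau = t] \, \Pi(dx).
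\end{equation}
So $\K^*$ is the transpose of $\K$. Consequently,
\begin{equation}
\label{eq:identities}
(I - \K) 1_B = (1-z) b_1,
\qquad
\int_B (I - \K) h \, d\Pi = (1-z) \ip{b_1^*, h},
\qquad
\beta_1^* = \beta_1 .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:reversal} and \eqref{eq:return},
\[
\int_B \left| \E_x[z^\tau h(X_\tau); \tau > n] \right|^2 \Pi(dx)
\le R_\rho(n) \int_B |h(x)|^2 \, \Prob_x^*(\tau > n) \, \Pi(dx)
\le R_\rho(n)^2 \norm{h}_2^2 .
\]
The same computation gives $\norm{\K(z)} \le |z|$. Thus $\K$ is $H_0$-admissible.

By stationarity,
\[
\sigma_t := \int_B \Prob_x(\tau > t) \, \Pi(dx) = \Prob_\Pi(\tau > t) - \Prob_\Pi(\tau > t+1).
\]
Hence $\sum_{t \ge 0} \sigma_t = 1$ and $\sum_{t > n} \sigma_t \le R_\rho(n)$. If $\norm{f}_\infty \le 1$, the $t$-th coefficient of $b_f$ is bounded by $1 \wedge R_\rho(t)$ in $L_\infty$ and by $\sigma_t$ in $L_1$. Its squared $L_2$ norm is at most the product of these bounds. So $\beta_f$ is $N_1$-admissible, and the $L_2(B)$-valued series $b_f$ is $N_2$-admissible, both uniformly in $f$. Decomposing a stationary path at its last visit to $B$ up to time $0$ gives Kac's formula $\beta_f(1) = \Pi f$.

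The part of $b_1$ of degree greater than $n$ is $\E_x \sum_{n < t < \tau} z^t$. It is bounded by $2R_\rho(n)/|1-z|$ in $L_\infty$ and by $R_\rho(n)$ in $L_1$. Therefore $b_1$ is also $H_{1/2}$-admissible. All these statements hold for the starred series as well.

Next, $\beta_1$ has no zero in the closed unit disc. Indeed, $\beta_1(1) = 1$, and
\[
(1-z) \beta_1(z) = \int_B \E_x[1 - z^\tau] \, \Pi(dx).
\]
If this vanishes, then $z^\tau = 1$ almost surely, from almost every point of $B$. Iterating over returns shows that $z^t = 1$ whenever $\ip{1_B, \P_t 1_B} > 0$. By \eqref{eq:mixing} this covers all large $t$, so $z = 1$. Wiener's lemma now gives $N_1(1/\beta_1) < \infty$. By Proposition~\ref{proposition:algebra}, $1/\beta_1$ is $N_1$-admissible.

\emph{Step 2: removing the constants.} Define
\[
D(z) h = (I - \K(z)) h - \frac{1-z}{\beta_1} \ip{b_1^*, h} b_1,
\qquad
\tilde b_f = b_f - \frac{\beta_f}{\beta_1} b_1,
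\qquad
\tilde b_g^* = b_g^* - \frac{\beta_g^*}{\beta_1} b_1^* .
\]
By \eqref{eq:identities}, $D(z) 1_B = 0$ and $D(z)$ maps into $L_2^0(B)$. The series $\tilde b_f$ and $\tilde b_g^*$ also take values in $L_2^0(B)$.

By Proposition~\ref{proposition:algebra}, the rank one series $h \mapsto \ip{b_1^*, h} b_1$ is $H_1$-admissible, so its product with $1-z$ is $H_0$-admissible. Hence $D$ is $H_0$-admissible. Likewise $\tilde b_f$ and $\tilde b_g^*$ are $N_2$-admissible, uniformly over $\norm{f}_\infty, \norm{g}_\infty \le 1$. Projecting the approximating polynomials shows that these statements remain true within $L_2^0(B)$.

For $f \in L_2(\Pi)$ let $F = \sum_t z^t \P_t f$. Write $F 1_B = c 1_B + h$ with $h \in L_2^0(B)$. The strong Markov property gives $(I - \K)(F1_B) = b_f$. Integrating over $B$ and using \eqref{eq:identities}, we get
\begin{equation}
\label{eq:solve}
(1-z) \ip{b_1^*, F} = \beta_f, \qquad \text{and therefore} \qquad D(z) h = \tilde b_f .
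\end{equation}

\emph{Step 3: inverting $D$.} Let $f \in L_2^0(B)$. Then $b_f = f$ and $\beta_f = 0$, so \eqref{eq:solve} reads $D(z)h = f$. We bound $h$ using \eqref{eq:poincare}.

Put $V = z\P_1$ and $q(\phi)^2 = \norm{\phi}_2^2 - \norm{V\phi}_2^2$. Then $q$ is a seminorm with $q \le \norm{\cdot}_2$. Since $f = F - VF$, we have $q(V^j F) \le q(F) + j \norm{f}_2$ and
\[
q(F)^2 + \norm{f}_2^2 = 2 \operatorname{Re} \ip{f, \bar F} = 2 \operatorname{Re} \ip{f, \bar h}.
\]
It follows that
\[
\norm{h}_2^2
\le C_0 \left( \norm{F}_2^2 - \norm{V^m F}_2^2 \right)
= C_0 \sum_{j=0}^{m-1} q(V^j F)^2
\le 2 C_0 m^3 \norm{f}_2 \norm{h}_2 .
\]
So $D(z)$ maps $L_2^0(B)$ onto itself. It is also injective there. Indeed, $D(z)h = 0$ means that $(I - \K)(h - c'1_B) = 0$ with $c' = \ip{b_1^*, h}/\beta_1$. As $\norm{\K(z)} < 1$, the function $h$ is then constant on $B$, and hence zero.

We have shown that $\norm{D(z)^{-1}} \le 2C_0 m^3$ for all $|z| < 1$. Since $D$ is a uniform limit of polynomials, it is uniformly continuous on the disc. So $D^{-1}$ is analytic and uniformly continuous there. It is then the uniform limit of $D(rz)^{-1}$ as $r \uparrow 1$, and hence of polynomials. By Proposition~\ref{proposition:algebra}, $D^{-1}$ is $H_0$-admissible.

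\emph{Step 4: the correlations.} Let $\norm{f}_\infty, \norm{g}_\infty \le 1$. Decompose a stationary path at the first time $s \ge 0$ with $X_s \in B$, and reverse the part before $s$. This gives
\[
\sum_{t \ge 0} z^t \ip{g, \P_t f} = \sum_{t \ge 0} z^t e_t + \ip{b_g^*, F},
\qquad
e_t = \E_\Pi\left[ g(X_0) f(X_t); \ X_0, \ldots, X_t \notin B \right].
\]
Substituting \eqref{eq:solve}, we arrive at
\[
\sum_{t \ge 0} z^t \ip{g, \P_t f}
= \sum_{t \ge 0} z^t e_t + \frac{\psi(z)}{1-z} + \ip{\tilde b_g^*, D^{-1} \tilde b_f},
\qquad
\psi = \frac{\beta_g^* \beta_f}{\beta_1} .
\]
We compare coefficients of $z^t$. First, $|e_t| \le R_\rho(t)$ by \eqref{eq:return}. Second, $\psi$ is $N_1$-admissible and $\psi(1) = \Pi f \, \Pi g$. So the coefficient $\psi(1) - \sum_{s > t} \psi_s$ of the middle term differs from $\Pi f \, \Pi g$ by an admissible sequence. Third, the last term is $N_\infty$-admissible by Proposition~\ref{proposition:algebra}. Its $t$-th coefficient is at most its $N_\infty$-distance to the polynomials of degree at most $t-1$, which is admissible.

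All the bounds are uniform in $f$ and $g$, so $\alpha$ is admissible. The two particular cases follow from \eqref{eq:kesten} and the geometric decay noted in Section~\ref{section:prelim}.
\end{proof}

Interpolation now gives bounds with the same exponents as the variance and chi-squared bounds of \cite{Brown}, with no Lipschitz constant on the right side and no waiting time.

\begin{corollary}
\label{corollary:lp}
Let Assumptions~\ref{assumption:weak} and~\ref{assumption:smoothing} hold with a subexponential rate. There is $C < \infty$ such that for all $t \in T$, $p \in (1,\infty]$, $f \in L_{2p}(\Pi)$ and $\nu \ll \Pi$,
\[
\norm{\P_t f - \Pi f}_2^2 \le C R(t)^{1 - \frac1p} \norm{f - \Pi f}_{2p}^2,
\qquad
\chi^2(\nu\P_t \mid \Pi) \le C R(t)^{1 - \frac1p} \norm{\frac{d\nu}{d\Pi} - 1}_{2p}^2 .
\]
For a reversible process these bounds hold with $R(2t)$ in place of $R(t)$, and for all bounded real $f$ and integers $t \ge 1$ we have the weak Poincar\'e inequality
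\[
\norm{f - \Pi f}_2^2 \le t \ip{f, (I - \P_1) f} + C R(t) \norm{f}_\infty^2 .
\]
\end{corollary}

\begin{proof}
On complex functions, $\P_t - \Pi$ has norm at most $2\alpha(t)$ from $L_\infty$ to $L_1$, and norm at most $2$ on each $L_s$. By the Riesz--Thorin theorem, its norm from $L_r$ to $L_q$ is at most $2\alpha(t)^{1/q - 1/r}$ for $1 \le q \le r \le \infty$. The same is true of $\P_t^* - \Pi$. Taking $q = 2$ and $r = 2p$ gives the first two bounds.

In the reversible case, $\norm{\P_t f}_2^2 = \ip{f, \P_{2t} f}$ for real centered $f$. Apply H\"older's inequality with $r = 2p$ and $1/q = 1 - 1/(2p)$. Finally,
\[
\norm{f - \Pi f}_2^2 \le \ip{f, (I - \P_t) f} + \alpha(t) \norm{f}_\infty^2,
\]
and the weak Poincar\'e inequality follows because $1 - \lambda^t \le t(1 - \lambda)$ on $[-1,1]$.
\end{proof}

The strict inequality \eqref{eq:threshold} cannot be relaxed, whatever the value of $\Pi(U)$.

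\begin{proposition}
\label{proposition:sharp}
There are chains on compact spaces that satisfy Assumption~\ref{assumption:weak} with constant $M$, satisfy \eqref{eq:smoothing} with $\lim \delta_t \delta_t^* = \Pi(U)^2$, and have $\alpha(t) \ge 1$ for all $t$. They can be chosen in either of the following ways.
\begin{enumerate}
\item The chain is reversible, $\Pi(U)$ is any given $\theta \in (0,1]$, and $R$ is any given rate with $t^{-1} \log R(t) \to 0$.
\item $U = \X$, $R(t) = \delta_t = 2^{-t}$ and $L_t = 0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first chain, let $\X = \{0,1\} \times \{-1,1\}^{\{1,2,\ldots\}}$, with points $(i,x)$. At each step redraw $i$, giving the value $0$ probability $\theta$. Independently, redraw each sign $x_k$ uniformly with probability $2^{-k}$. This chain is reversible for the product measure. Put
\[
a_k = 2^{-k} \inf_t R(t) (1 - 2^{-k})^{-t} \in (0, 2^{-k}].
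\]
Let $d((i,x),(j,y))$ equal $1$ if $i \ne j$, and $\sum_k k^{-i} a_k 1_{\{x_k \ne y_k\}}$ if $i = j$. Two copies driven by the same randomness have expected distance at most $\sum_k a_k (1 - 2^{-k})^t \le R(t)$ at time $t \ge 1$. This gives Assumption~\ref{assumption:weak}.

Let $U = \{i = 0\}$. If two points of $U$ agree in their first $t$ signs, this coupling multiplies their distance by at most $\theta + 1/t$ in expectation. Otherwise their distance is at least $\min_{k \le t} a_k$. So \eqref{eq:smoothing} holds with $\delta_t = \delta_t^* = \theta + 1/t$ and $L_t = 2/\min_{k \le t} a_k$. For $f = x_k$ we have $\P_t f = (1 - 2^{-k})^t f$. Letting $k \to \infty$ shows that $\alpha(t) \ge 1$.

For the second chain, let $\X = \prod_{k \ge 1} \{-1,1\}^k$ with the uniform measure and
\[
d(x,y) = \sum_{k \ge 1} \sum_{j=1}^k 2^{-k-j} 1_{\{x_{k,j} \ne y_{k,j}\}} .
\]
At each step shift every block one place to the right, dropping its last sign and inserting a fresh uniform sign. The time reversal shifts to the left. Common randomness gives $\delta_t = 2^{-t}$, $\delta_t^* = 2^t$ and $L_t = 0$. In both directions the blocks with $k \le t$ agree after $t$ steps, which gives $R(t) = 2^{-t}$. For $f = x_{t+1,t+1}$ we have $\P_t f = x_{t+1,1}$, so $\alpha(t) \ge 1$.
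\end{proof}

The constants in Theorem~\ref{theorem:main} come from compactness and category arguments. If $L_t$ does not grow too fast, a shorter argument gives explicit constants that do not involve the dimension. The cost is a logarithmic factor in time.

\begin{proposition}
\label{proposition:explicit}
Let Assumption~\ref{assumption:weak} hold with $\Pi M < \infty$. Let $w : \X \to [0,1]$ be Lipschitz with $\theta = \Pi(w^2) > 0$, and suppose that $M \le M_0$ on $U = \{x \in S : w(x) > 0\}$. Suppose that \eqref{eq:smoothing} holds at one time $m$, with $d_0 = d$ and $\delta_m = \delta_m^* = \delta$, and that for some $\Lambda \ge 1 + \Lip(w)$,
\[
\delta + \frac{L_m}{\Lambda} + 4 \Lambda M_0 R(m) \le \frac{\theta}{2} .
\]
Then for all $n \ge m$, all integers $k \ge 1$ and all bounded measurable $f$,
\[
\norm{\P_{kn} f - \Pi f}_2^2
\le \left( 1 + \frac{\theta^2}{6} \right)^{-k} \norm{f - \Pi f}_2^2
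+ \frac{8 \Lambda \, \Pi M}{\theta} R(n) \norm{f}_\infty^2 .
\]
\end{proposition}

\begin{proof}
Put $r = M_0 R(m)$ and $a = \delta + L_m/\Lambda + 2\Lambda r$. Give $\LL$ the norm $|f|_\Lambda = \Lip_S(f) + \Lambda \sup_S |f|$. Then $\Lip_S(wf) + \sup_S|wf| \le |f|_\Lambda$. So $\phi = (\P_m - \Pi)(wf)$ satisfies
\[
\Lip_U(\phi) \le (\delta + L_m/\Lambda) |f|_\Lambda, \qquad \sup_U |\phi| \le r |f|_\Lambda .
\]
Hence $Gf = w(\P_m - \Pi)(wf)$ has norm at most $a$ on $\LL$, and so does $G^*$. Thus $\norm{(G^*G)^j f}_2 = O(a^{2j})$ on a dense subspace of $L_2(\Pi)$. By the spectral theorem, as in \cite{Lax}, $G$ has norm at most $a$ on $L_2(\Pi)$.

Let $g$ be bounded and real, and let $(X_t)$ be stationary. Put $c = \Pi(w^2 g)/\theta$, $u = w(\P_m g - c)$, $v = w(g - c)$ and
\[
\Delta_n = \norm{g}_2^2 - \norm{\P_n g}_2^2 = \E\left( \P_n g(X_0) - g(X_n) \right)^2 .
\]
Both $\P_m(w^2)$ and $\P_m^*(w^2)$ are at least $\theta - 2\Lambda r$ on $U$. Insert the factor $w(X_0)^2 w(X_m)^2$ in the expectation for $\Delta_m$ and expand the square. Since $\Pi(wv) = 0$,
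\[
\Delta_m \ge (\theta - 2\Lambda r) \left( \norm{u}_2^2 + \norm{v}_2^2 \right) - 2 \ip{u, Gv} \ge \frac{\theta}{2} \norm{v}_2^2 .
\]
For $n \ge m$ we have $\Delta_n \ge \Delta_m$, and therefore
\begin{align*}
\theta \norm{\P_n g - \Pi g}_2^2
&\le \E\left[ (\P_n g(X_0) - c)^2 w(X_n)^2 \right] + 4 \norm{g}_\infty^2 \norm{\P_n(w^2) - \theta}_1 \\
&\le 2\Delta_n + 2 \norm{v}_2^2 + 8 \Lambda \, \Pi M \, R(n) \norm{g}_\infty^2
\le \frac{6}{\theta} \Delta_n + 8 \Lambda \, \Pi M \, R(n) \norm{g}_\infty^2 .
\end{align*}
Apply this to $g = \P_{jn} f$. Let $s_j = \norm{\P_{jn} f - \Pi f}_2^2$, and let $s$ be the last term in the claimed bound. Then $(1 + \theta^2/6)(s_{j+1} - s) \le s_j - s$, and iteration finishes the proof.
\end{proof}

\subsection{Applications to central limit theorems for measurable functions}

Theorem~\ref{theorem:main} makes the limit theory of strongly mixing sequences available to chains that need not be irreducible. We record one consequence. Let $Q_f(u) = \inf\{s \ge 0 : \Pi(|f| > s) \le u\}$.

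\begin{corollary}
\label{corollary:clt}
Let $T = \Z_+$, and let Assumptions~\ref{assumption:weak} and~\ref{assumption:smoothing} hold with a subexponential rate. Let $f : \X \to \R$ be measurable with
\begin{equation}
\label{eq:dmr}
\sum_{t \ge 0} \int_0^{R(t)} Q_f(u)^2 du < \infty .
\end{equation}
Then $\sigma^2(f) = \lim_n n^{-1} \Var_\Pi\left( \sum_{t < n} f(X_t) \right)$ exists and is finite. For every initial law $\nu \ll \Pi$, the sums $n^{-1/2} \sum_{t < n} (f(X_t) - \Pi f)$ converge in law to a centered Gaussian variable with variance $\sigma^2(f)$. Condition \eqref{eq:dmr} holds if $f \in L_{2p}(\Pi)$ and $\sum_t R(t)^{1 - 1/p} < \infty$ for some $p \in (1,\infty]$.
\end{corollary}

\begin{proof}
Doukhan, Massart and Rio \cite{DMR} prove the conclusion for every stationary sequence that satisfies \eqref{eq:dmr} with its strong mixing coefficients in place of $R(t)$. Since $Q_f$ is nonincreasing, $\int_0^{CR(t)} Q_f^2 \le C \int_0^{R(t)} Q_f^2$ for $C \ge 1$. So Theorem~\ref{theorem:main} gives the case $\nu = \Pi$.

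Approximating $d\nu/d\Pi$ in $L_1$ by bounded functions shows that $\nu\P_t \to \Pi$ in total variation. A fixed number of initial terms does not affect the limit, so the general case follows. The last claim is H\"older's inequality.
\end{proof}

In particular, a summable weak rate gives a central limit theorem for the frequency of every event. For comparison, the central limit theorem in \cite{Brown} needs neither the time reversal nor Assumption~\ref{assumption:smoothing}, but it requires a Lipschitz $f$, an integrable $M$, and summability of $R^{(1 - 1/p)/2}$.

\section{Applications}
\label{section:applications}

\subsection{Applications to the subgeometric weak Harris theorem}

Let $T = \Z_+$ and $d \le 1$. Let $\phi : \R_+ \to \R_+$ be concave, increasing and continuously differentiable on $[1,\infty)$, with $\phi(v) \to \infty$ and $\phi'(v) \to 0$. The \emph{weak Harris conditions} of \cite{DFM}, which extend those of \cite{Butkovsky}, ask for a coupling kernel $Q$ of $\P_1$, a set $\Delta \subset \X \times \X$, a function $V : \X \to [1,\infty)$, an integer $\ell \ge 1$ and constants $\e \in (0,1)$ and $b < \infty$. With $\bar V(x,y) = V(x) + V(y)$, they require
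\begin{equation}
\label{eq:harris}
Qd \le d,
\qquad
Q^\ell d \le (1 - \e) d \ \text{ on } \Delta,
\qquad
Q\bar V \le \bar V - \phi(\bar V) + b 1_\Delta,
\qquad
\sup_\Delta \bar V < \infty .
\end{equation}
By \cite[Theorem 3 and Table 1]{DFM}, these imply $\norm{\P_t(x,\cdot) - \Pi}_{BL} \le C V(x) R(t)$ for a rate determined by $\phi$. The following pairs, given for large $v$ and $t$, are included. In the last one, $s \in (0,1)$ is arbitrary.
\[
\begin{array}{c|ccc}
\phi(v) & (1 + \log v)^\kappa & v^\kappa, \ \kappa < 1 & v/(1 + \log v)^\kappa \\ \hline
R(t) & (\log t)^{-\kappa} & t^{-\kappa/(1-\kappa)} & \exp\left( -s ((1+\kappa) t)^{1/(1+\kappa)} \right)
\end{array}
\]

\begin{proposition}
\label{proposition:harris}
Suppose that $\P_1$ is reversible and satisfies \eqref{eq:harris}. More generally, suppose that $\P_1$ and $\P_1^*$ each satisfy \eqref{eq:harris}, with the same $d$ and $\phi$. Then Assumption~\ref{assumption:smoothing} holds. Consequently $\alpha(t) = O(R(t))$ for each rate in the table, and for any other subexponential rate for which Assumption~\ref{assumption:weak} holds.
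\end{proposition}

\begin{proof}
Run the coupling $(X_t, Y_t)$ from $(x,y)$. Then $D_t = d(X_t,Y_t)$ is a bounded supermartingale. Let $T_0$ be the time of the first visit to $\Delta$, and let $T_{j+1}$ be the time of the first visit at or after $T_j + \ell$. Optional stopping gives $\E D_{T_j} \le (1 - \e)^j d(x,y)$. The drift inequality gives
\[
\E T_0 \le \frac{\bar V(x,y)}{\phi(2)},
\qquad
\E(T_{j+1} - T_j) \le \ell + \frac{\sup_\Delta \bar V + b\ell}{\phi(2)} .
\]
Hence $\Prob(T_j > t) \le C(\bar V(x,y) + j)/t$. Also $\E[D_t; T_j \le t] \le \E D_{T_j}$ and $\E D_t \le d(x,y)$. Applying the Cauchy--Schwarz inequality on $\{T_j \le t\}$ and on its complement, we get
\[
\E \sqrt{D_t} \le \left[ (1 - \e)^{j/2} + \left( \frac{C(\bar V(x,y) + j)}{t} \right)^{1/2} \right] \sqrt{d(x,y)} .
\]
With $j = \lceil \sqrt t \, \rceil$, the bracket tends to zero uniformly on sublevel sets of $V$. The same holds for the reversal, with its drift function $V^*$.

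Take $d_0 = \sqrt d$. We have shown that \eqref{eq:smoothing} holds on each set $S_k = \{x \in S : V(x) + V^*(x) \le k\}$, with $L_t = 0$ and $\delta_t, \delta_t^* \to 0$. Since $\E\sqrt{D_t} \le d_0(x,y)$ for all $x, y$, the functions $\P_t f$ in \eqref{eq:smoothing} are continuous on $\X$, and so are the $\P_t^* f$. The bounds therefore extend to the closure of $S_k$. The sets $S_k$ cover $S$, so by the Baire category theorem one of these closures contains a nonempty open subset $U$ of $S$.
\end{proof}

\subsection{Applications to infinite-dimensional Metropolis--Hastings}

Let $\X$ be a separable Hilbert space, let $\gamma$ be a centered Gaussian measure on $\X$, and let $d\Pi/d\gamma \propto \exp(-g)$. Fix $s \in [0,1)$. From a state $x$, the pCN algorithm proposes $y = sx + \sqrt{1 - s^2}\,\xi$ with $\xi \sim \gamma$, and accepts it with probability $1 \wedge \exp(g(x) - g(y))$. The chain is reversible. For $s > 0$ and $\gamma$ with infinite dimensional support, it is not irreducible \cite{HSV}. The next result removes from the chi-squared bound in \cite{Brown} both the H\"older condition on the initial density and the lower bound on $g$.

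\begin{proposition}
Let $g$ be $\beta$-H\"older for some $\beta \in (0,1]$. There are $C, c > 0$ such that for all $t \in \Z_+$, $p \in (1,\infty]$ and $\nu \ll \Pi$, the pCN chain satisfies
\[
\chi^2(\nu\P_t \mid \Pi) \le C \exp\left( -c \left( 1 - \tfrac1p \right) \log^{2/\beta}(1 + 2t) \right) \norm{\frac{d\nu}{d\Pi} - 1}_{2p}^2 .
\]
The central limit theorem of Corollary~\ref{corollary:clt} holds for every $f \in L_{2p}(\Pi)$ with $p > 1$.
\end{proposition}

\begin{proof}
It is shown in \cite[Theorem 4 and Section 3.3]{DFM} that \eqref{eq:harris} holds for $d(x,y) = 1 \wedge \eta^{-1} \norm{x - y}^\beta$ with some $\eta > 0$. The convergence bound proved there gives Assumption~\ref{assumption:weak} with $R(t) = \exp(-c \log^{2/\beta}(1+t))$ for some $c > 0$. This rate is subexponential, and all its positive powers are summable. Apply Proposition~\ref{proposition:harris} and Corollaries~\ref{corollary:lp} and~\ref{corollary:clt}.
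\end{proof}

\subsection{Applications to processes reversible up to a momentum flip}

Kinetic Langevin dynamics and lifted samplers are not reversible, but their time reversal is obtained by changing the sign of a velocity. For processes with this structure, the hypotheses need only be checked forwards in time.

Let $\X$ be a separable Banach space, and let $\iota$ be a linear isometry that preserves $\Pi$ and satisfies $\iota^2 = I$. Suppose that $\P_t^*(x,A) = \P_t(\iota x, \iota A)$. We use the Lipschitz form of the estimate introduced in \cite{HM} to prove the asymptotic strong Feller property. It asks that for all bounded Lipschitz $f$ and integers $t \ge 1$,
\begin{equation}
\label{eq:asf}
|\P_t f(x) - \P_t f(y)| \le L(\norm{x} \vee \norm{y}) \left( \norm{f}_\infty + \e_t \Lip(f) \right) \norm{x - y},
\end{equation}
where $L$ is finite and nondecreasing, and $\e_t \to 0$.

\begin{proposition}
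In this setting, suppose that \eqref{eq:asf} holds and that $\norm{\P_t(x,\cdot) - \Pi}_{BL} \le M(x) R(t)$ for all $x$ and $t$, with $M$ finite and $R$ subexponential. Then $\alpha(t) = O(R(t))$, and Corollary~\ref{corollary:lp} applies.
\end{proposition}

\begin{proof}
We have $\P_t^* f = (\P_t(f \circ \iota)) \circ \iota$. So Assumption~\ref{assumption:weak} holds with $1 \vee M \vee (M \circ \iota)$, and \eqref{eq:asf} holds for $\P_t^*$. Let $U = \{x \in S : \norm{x} < r\}$, with $r$ so large that $U$ is nonempty. Then Assumption~\ref{assumption:smoothing} holds with $\delta_t = \delta_t^* = L(r)\e_t$ and $L_t = L(r)$.
\end{proof}

\section{Final discussion}
\label{section:final}

The two assumptions of Theorem~\ref{theorem:main} play separate roles. The weak rate controls the time taken to return to an open set. The smoothing estimate ensures that the process forgets arbitrarily fine features of its state during these returns. Only the first affects a subexponential rate, which is why no decay rate for $\delta_t \delta_t^*$ and no growth bound for $L_t$ are needed. Assumption~\ref{assumption:smoothing} enters only through \eqref{eq:poincare} and the weak continuity of the kernels on $U$. The theorem therefore also holds when these two properties are obtained in some other way.

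The results have three limitations. First, they concern initial laws that are absolutely continuous with respect to $\Pi$, since the kernels started from a point may remain singular to $\Pi$. Second, the constants are explicit only in Proposition~\ref{proposition:explicit}. Third, some information on the time reversal is necessary, as Proposition~\ref{proposition:sharp} shows. The delay equation in \cite[Example 3.4]{Butkovsky} is a natural instance of this: its initial state can be recovered from any later state, so $\alpha(t)$ does not decay. Stochastic gradient descent, which is also treated in \cite{Brown}, is not covered here in general, because its time reversal is not explicit. A criterion for the backward hypotheses that does not require knowing $\Pi$ would extend the results to such algorithms.

\end{document}
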